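# Three Networks Suffice: Dimension-Free Learning under Agnostic Corrupted Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

When an $\epsilon$-fraction of labels is adversarial, dropping the examples with a large loss-layer gradient is cheap, but its error grows with the output dimension. Dimension-free methods instead rely on repeated spectral analysis of the individual gradients. We show that two numbers per example are enough. Two peer networks are trained near the main network on a smooth objective that rewards disagreement between their losses, and the main network drops the examples on which the disagreement is atypical. At every approximate second-order stationary point of this objective, the remaining examples give the clean gradient up to error $\mathcal O(\sigma\sqrt{\epsilon/(1-2\epsilon)})$, where $\sigma^2$ bounds the clean gradient covariance. This is optimal for all $\epsilon<1/2$. Loss-layer rules and the analogous rules with one peer provably fail. It follows that robust mean estimation in any dimension reduces to trimming once in a two-dimensional projection, that plain gradient ascent finds this projection, and that robust training is possible in one pass with $\mathcal O(d)$ memory for $d$ parameters.

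## 1 Introduction

Many methods for learning with corrupted supervision score each example, drop the suspicious ones, and back-propagate through the rest. The score may be the loss (Kumar et al., 2010), the loss under a second network (Han et al., 2018), or the disagreement of two networks (Malach and Shalev-Shwartz, 2017). Such methods scale well, but few have guarantees against an adversary.

Liu et al. (2021) gave such a guarantee. Their algorithm PRL(L) scores an example by the norm of its loss-layer gradient and reaches a clean gradient norm of $\mathcal O(\epsilon\sqrt q)$, where $q$ is the output dimension. They contrast it with SEVER (Diakonikolas et al., 2019), whose error is dimension-free but which repeatedly computes singular vectors of the matrix of individual gradients. They ask whether their bound is tight, and whether low-rank structure in the gradients leads to better algorithms. Behind both questions is a more basic one: can scoring and dropping, with a few copies of the network and ordinary back-propagation, be as robust as the spectral methods?

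This paper shows that it can. We first prove that the factor $\sqrt q$ is unavoidable for every rule that acts at the loss layer. We then add peer networks and score an example by how its loss changes between the main network and each peer. With one peer, every training objective in a broad family has local maxima at which the error is arbitrarily large. With two peers, the score $s_i$ of an example is a point in the plane, and we maximize the average of $\log(1+|s_i-s_j|^2)$ minus a penalty that keeps the peers close.

Our main result, Theorem 3, says that **every local maximum of this objective, and even every approximate second-order stationary point, gives the optimal error**. One keeps the examples whose scores lie within distance one of the median. However many directions the adversary uses, a single disc in a single plane excludes enough of the corruption. The reason is that the logarithm is subharmonic in the plane, while it is not convex on the line.

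## 2 Background

Polynomial-time robust mean estimation in high dimension began with Diakonikolas et al. (2016) and Lai et al. (2016). It was applied to gradients by Prasad et al. (2020) and Diakonikolas et al. (2019). The standard filter removes points along a direction of high variance and repeats, possibly $\Omega(d)$ times. Faster filters use polylogarithmically many directions (Dong et al., 2019). Diakonikolas et al. (2022) store such a filter to obtain a one-pass algorithm with $d\,\mathrm{polylog}(d/\epsilon)$ memory. Chen et al. (2025) attain the optimal error for all $\epsilon<1/2$ by sum-of-squares programming. From this literature we take the principle that a large subset with bounded covariance has an accurate mean.

The closest landscape results are those of Cheng et al. (2020) and Zhu et al. (2022); see also Oliveira et al. (2026). Cheng et al. minimize the spectral norm of a weighted covariance over one weight per example, and show that stationary points are good. Evaluating their objective or its gradient is itself a spectral computation. Gao et al. (2019) obtain statistically optimal estimators from adversarial training, assuming that the training problem is solved globally.

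Several ingredients of our argument come from other settings. Logarithmic potentials and second-order conditions along a complex line appear in proofs of the complex plank theorem (Ball, 2001; Ortega-Moreno, 2021). Our Lemmas 1 and 2 can be read as a matrix version of that argument. Mei et al. (2017) average the Hessian over directions to analyze low-rank semidefinite programs, and Allen-Zhu and Li (2017) compress matrix multiplicative weights to rank three. A logarithmic projection index similar to ours was proposed for visualization by De Bie et al. (2016). We know of no earlier result showing that local optimization of a constant-dimensional score yields dimension-free robust estimation.

## 3 Methodology

We use the adversary of Liu et al. (2021). It inspects $n$ examples and changes at most $\epsilon n$ labels, where $0<\epsilon<1/2$. Let $S$ be the set of untouched indices. Let $\ell_i^*(\theta)$ and $\ell_i(\theta)$ be the losses of example $i$ with its clean and observed labels, for $\theta\in\mathbb R^d$. The goal is to make $\|\nabla\phi\|$ small, where $\phi=\mathbb E_i\ell_i^*$.

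Here $\mathbb E_i$ averages over indices and $\mathbb E_{ij}$ over all $n^2$ ordered pairs. At a fixed $\theta$, write
$$g_i=\nabla\ell_i(\theta),\qquad g_i^*=\nabla\ell_i^*(\theta),\qquad \mu=\nabla\phi(\theta),\qquad z_{ij}=g_i-g_j .$$
We write $|\cdot|$ for the Euclidean norm in the plane. The norm of a $d\times2$ matrix is its Frobenius norm, and that of a square matrix is its operator norm.

**Assumption 1 (Bounded clean covariance).** $\mathbb E_i(g_i^*-\mu)(g_i^*-\mu)^\top\preceq\sigma^2I$ for a known $\sigma>0$.

**Problem 1 (Robust Gradient Estimation).** Estimate $\mu$ from the observed data, with an error that depends only on $\sigma$ and $\epsilon$.

Assumption 1 is the covariance condition used by SEVER. To compare with Liu et al., write $g_i=W_i^\top\alpha_i$, where $W_i\in\mathbb R^{q\times d}$ is the Jacobian of the network and $\alpha_i$ is the loss-layer gradient. They assume that $W_i$ has operator norm at most $C$ and that the clean $\alpha_i$ have norm at most $k$, and they obtain error $4\epsilon Ck$. These conditions imply Assumption 1 with $\sigma=Ck$. When the $\alpha_i$ are isotropic and independent of the inputs, the population value of $\sigma$ is at most $Ck/\sqrt q$.

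All proofs are in the Appendix.

### 3.1 Robust Gradient Estimation from the Loss Layer

A *loss-layer rule* outputs $\mathbb E_iW_i^\top a_i$. The vectors $a_i\in\mathbb R^q$ may be any integrable randomized functions of all the network outputs, observed labels and gradient norms $\|g_i\|$. This covers PRL(L), its full-gradient variant PRL(G), small-loss selection, clipping and robust loss functions.

**Theorem 1 (The $\epsilon\sqrt q$ Bound Is Tight).** *Suppose $q$ divides $n$ and $\epsilon n$ is an integer. For every loss-layer rule there is a linear regression instance with $C=1$, $k=\sqrt q$ and $\sigma=1$ on which the expected error is at least $\epsilon\sqrt q/(1+\epsilon)$.*

A solution to Problem 1 must therefore use information about the directions of the gradients.

### 3.2 Robust Gradient Estimation with One Peer Network

A peer network $\theta+\tau v$ provides such information through a forward pass, since $(\ell_i(\theta+\tau v)-\ell_i(\theta))/\tau\approx\langle v,g_i\rangle$. It is natural to train $v$ to spread these scores out, and then to drop the examples far from the median. Consider
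$$F_1(v)=\mathbb E_{ij}\,\varrho(\langle v,z_{ij}\rangle)-\Lambda\|v\|^2 .$$

**Theorem 2 (One Peer Is Not Enough).** *Fix $\sigma>0$ and a rational $\epsilon\in(0,1/2)$. Let $\Lambda>0$, and let $\varrho$ be any even $C^2$ function with $\varrho''(s)\to0$ as $s\to\infty$. For every $H>0$ there are an instance with $d=2$ satisfying Assumption 1 and a local maximum $v$ of $F_1$ with the following property. For every $t\ge0$, the mean gradient of the examples whose score $\langle v,g_i\rangle$ is within $t$ of the median has error at least $\epsilon H/2$.*

The proof exposes a dilemma. If $\varrho$ increases but is not convex, corrupted examples can contribute negative curvature and stabilize a bad point. If $\varrho$ is convex, a few distant examples can capture the peer and distract it from the others.

### 3.3 Extension to Two Peer Networks

In the plane the dilemma disappears. The function $\rho(p)=\log(1+|p|^2)$ on $\mathbb R^2$ satisfies
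$$\langle p,\nabla\rho(p)\rangle=\frac{2|p|^2}{1+|p|^2}\le2,\qquad \Delta\rho(p)=4w(p),\qquad w(p):=\frac1{(1+|p|^2)^2}. \tag{1}$$
The first identity limits how hard any example can push the peers outward. The second says that its curvature, summed over the two peers, is always positive.

For $V=[v_1,v_2]\in\mathbb R^{d\times2}$, the peers are $\theta+\tau v_1$ and $\theta+\tau v_2$. The score of example $i$ is
$$s_i=\tfrac1\tau\big(\ell_i(\theta+\tau v_1)-\ell_i(\theta),\ \ell_i(\theta+\tau v_2)-\ell_i(\theta)\big)\in\mathbb R^2 .$$
We also allow $\tau=0$, which means $s_i=V^\top g_i$.

**Assumption 2 (Peer scale).** Either $\tau=0$, or every $\ell_i$ is $C^2$ with $\|\nabla^2\ell_i\|\le L$ and $0<\tau\le\sigma^2/L$.

The peers are trained to maximize
$$F(V)=\mathbb E_{ij}\log\big(1+|s_i-s_j|^2\big)-\Lambda\|V\|^2,\qquad \Lambda=\frac{64\sigma^2}{1-2\epsilon}. \tag{2}$$
The gradient of the first term with respect to $v_a$ is a weighted sum of the vectors $\nabla\ell_i(\theta+\tau v_a)$, with weights computed from the scores. It therefore takes one ordinary backward pass per peer.

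**Definition 1.** $V$ is *settled* if $\|\nabla F(V)\|\le\sqrt{\epsilon\Lambda}$ and $\nabla^2F(V)\preceq\Lambda I$.

Every local maximum is settled. A global maximum exists, because $F\to-\infty$ as $\|V\|\to\infty$.

> **Algorithm 1: Robust learning with two peers (one iteration)**
> 1. Ascend $F$ until $V$ is settled.
> 2. Let $c$ be a coordinatewise median of the scores, and let $K=\{i:|s_i-c|\le1\}$.
> 3. Update $\theta$ using $\hat\mu=\frac1{|K|}\sum_{i\in K}g_i$.

The analysis concerns the matrix
$$A(V)=\mathbb E_{ij}\,w(s_i-s_j)\,z_{ij}z_{ij}^\top ,$$
which the algorithm never forms. The next three lemmas hold under Assumptions 1 and 2.

**Lemma 1 (First-Order Condition).** *For every $V$, $\langle\nabla F(V),V\rangle\le4\epsilon-\Lambda\|V\|^2$. If $V$ is settled, then $\|V\|^2\le7\epsilon/\Lambda$.*

**Lemma 2 (Second-Order Condition).** *If $V$ is settled, then $A(V)\preceq4\Lambda I$.*

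Lemma 2 is where two directions come to control all $d$ directions. Take $\tau=0$ and any unit vector $u$. Differentiate $F$ twice while moving the first peer along $u$, do the same for the second peer, and add. By (1), the sum is exactly $4u^\top A(V)u-4\Lambda$.

**Lemma 3 (Trimming in the Plane).** *Suppose $\|V\|^2\le7\epsilon/\Lambda$ and $A(V)\preceq4\Lambda I$, and let $b=V^\top\mu$. Then $\frac1n\sum_{i\in S}|s_i-b|^2\le\epsilon(1-2\epsilon)/8$, and every coordinatewise median of the scores is within $1/2$ of $b$. For any center $c$ with $|c-b|\le1/2$, the set $K$ and its mean $\hat\mu$ satisfy the conclusions of Theorem 3 below.*

Together the three lemmas give the main result.

**Theorem 3 (Every Settled Pair of Peers Is Optimal).** *Under Assumptions 1 and 2, for every $\epsilon\in(0,1/2)$ and every settled $V$, Algorithm 1 keeps at least half of the examples and*
$$\|\hat\mu-\mu\|\le90\,\sigma\sqrt{\frac{\epsilon}{1-2\epsilon}} .$$
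*If all clean and observed gradients have norm at most $G$, then also $\|\hat\mu-\mu\|\le3\epsilon G$.*

**Remark 1.** The minimum of the two bounds is optimal up to a constant, by the standard two-point argument. Let scalar observed gradients equal $-x,0,x$ in proportions $\epsilon,1-2\epsilon,\epsilon$, where $x=\min\{G,\sigma/\sqrt{2\epsilon(1-2\epsilon)}\}$. The clean data could have mass $2\epsilon$ at $x$, or at $-x$, and the rest at $0$. Any estimator errs by at least $2\epsilon x$ in one of the two cases.

**Remark 2.** For $\tau=0$ the corrupted gradients may be arbitrary vectors, so Theorem 3 applies to robust mean estimation in general. In particular, under the assumptions of Liu et al. we may clip the observed $\alpha_i$ to norm $k$. The second bound then holds with $G=Ck$ and recovers their guarantee.

**Corollary 1 (No Bad Equilibria).** *Suppose Assumptions 1 and 2 hold at $\theta$, the peers are settled, and $\|\hat\mu\|\le\eta$. Then $\|\nabla\phi(\theta)\|\le\eta+90\sigma\sqrt{\epsilon/(1-2\epsilon)}$.*

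This places no condition on the optimizer or on the path by which the three networks arrived. The simplest optimizer is enough for the peers.

**Corollary 2 (Plain Gradient Ascent).** *Suppose Assumption 1 holds, $\tau=0$ and $\|g_i\|\le G$ for all $i$. From almost every starting point, gradient ascent on $F$ with a constant step smaller than $1/(4G^2+2\Lambda)$ converges to a settled point.*

### 3.4 Robust Optimization with Linear Memory

Theorem 3 needs no state attached to individual examples: the whole filter is the pair $(V,c)$. We now find such a pair from random examples, with an explicit bound on their number. Take $\tau=0$, and suppose that the observed gradients have norm at most $G=R\sigma$, where $R\ge1$.

The algorithm is a random walk that increases $F$ in expectation. Its subroutine $\mathrm{Probe}(V)$ runs power iteration on $A(V)$ with a fresh mini-batch at each step. It returns a unit vector $u$ and an estimate $\hat\lambda$ of $\|A(V)\|$. The details are in Appendix A.7.

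> **Algorithm 2: One-pass robust gradient estimation**
> 1. Set $V=0$, $h=1/(20G)$ and $N=\lceil75\epsilon R^2\log(1+R^2)\rceil$.
> 2. Compute $(u,\hat\lambda)=\mathrm{Probe}(V)$. If $\hat\lambda<3\Lambda$, go to step 5.
> 3. Draw $e$ uniformly from the unit circle and set $V\leftarrow V+h\,ue^\top$. If $\|V\|^2>4\epsilon/\Lambda$, rescale $V$ to make this an equality.
> 4. If $N$ moves have been made since step 1, return to step 1. Otherwise return to step 2.
> 5. Let $c$ be the coordinatewise median of $\mathcal O(\log(1/\delta))$ fresh scores. Output the mean gradient of fresh examples whose scores are within distance $1$ of $c$.

**Theorem 4 (Linear Memory).** *Let $\epsilon\le1/4$ and $0<\delta\le1/2$. Suppose Assumption 1 holds and $\|g_i\|\le R\sigma$ for all $i$. With probability at least $1-\delta$, Algorithm 2 estimates $\mu$ within $130\sigma\sqrt\epsilon$ from one pass over*
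$$\tilde{\mathcal O}\big(\epsilon R^4+R^2+\min\{R^2,d\}/\epsilon\big)$$
*independent uniformly drawn examples. It stores $\mathcal O(d+\log(1/\delta))$ real numbers and uses $\mathcal O(d)$ arithmetic operations per example. The notation $\tilde{\mathcal O}$ hides logarithms of $d$, $R$ and $1/\delta$.*

**Corollary 3 (Robust Optimization).** *Suppose the hypotheses of Theorem 4 hold at every $\theta$, $\phi$ is $L$-smooth, and $\phi(\theta_0)-\inf\phi\le D_0$. With high probability, gradient descent using Algorithm 2 finds $\theta$ with $\|\nabla\phi(\theta)\|=\mathcal O(\sigma\sqrt\epsilon)$ in $\mathcal O(1+LD_0/(\sigma^2\epsilon))$ steps. It stores a constant number of parameter vectors.*

**Remark 3.** The proof uses only averages, so the index $i$ may be drawn from any probability space. Consider a stream from a law within total variation $\epsilon\le1/20$ of one with covariance at most $\sigma^2I$. With probability at least $0.94$, its first point is within $10\sigma\sqrt d$ of $\mu$. Use that point as the origin, and replace later points of norm above $20\sigma\sqrt{d/\epsilon}$ by zero. This at most doubles $\epsilon$. Theorem 4 then gives error $\mathcal O(\sigma\sqrt\epsilon)$ with probability $0.9$, from $\tilde{\mathcal O}(d^2/\epsilon)$ samples and $\mathcal O(d)$ stored reals. This matches the sample bound of Diakonikolas et al. (2022) and removes the polylogarithmic factor from their memory bound.

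### 3.5 Nearly Linear Dependence on the Corruption Rate

Liu et al. seek an error linear in $\epsilon$. By Remark 1, a dimension-free bound of this kind needs more than Assumption 1. Two peers achieve a nearly linear rate under the usual stability condition, once the penalty accounts for the clean covariance.

**Assumption 3 (Stability).** We know a matrix $0\preceq\Sigma\preceq\sigma^2I$ and a number $\gamma\ge\epsilon\sigma^2$ such that:

- (a) $\|\mathbb E_i(g_i^*-\mu)(g_i^*-\mu)^\top-\Sigma\|\le\gamma$;
- (b) $\mathbb E_i\,t_i\langle g_i^*-\mu,u\rangle^2\le\gamma$ for all unit $u$ and all $t_i\in[0,1]$ with $\mathbb E_it_i\le2\epsilon$.

Let $\omega(t)=\min\{1,(5-t)_+\}$ and $\Omega(t)=\int_0^t\omega$. Define $\rho_0(p)=\int_0^{|p|^2}\Omega(t)\,dt/t$. This is a planar analogue of the Huber loss, quadratic near zero and logarithmic far away. Set
$$F_0(V)=\mathbb E_{ij}\,\rho_0(V^\top z_{ij})-\operatorname{tr}\big(V^\top(2\Sigma+83\gamma I)V\big).$$

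**Theorem 5 (Error under Stability).** *Let $\epsilon\le1/5$ and suppose Assumption 3 holds. If $\nabla F_0(V)=0$ and $\nabla^2F_0(V)\preceq0$, then steps 2 and 3 of Algorithm 1, with $s_i=V^\top g_i$, give $\|\hat\mu-\mu\|\le17\sqrt{\epsilon\gamma}$.*

For a large sample of $\sigma$-sub-Gaussian gradients with known covariance, one can take $\gamma=\mathcal O(\sigma^2\epsilon\log(1/\epsilon))$. The error is then $\mathcal O(\sigma\epsilon\sqrt{\log(1/\epsilon)})$, the rate of the spectral filter.

Clean inputs can supply $\Sigma$. At a $\theta$ where the clean $\alpha_i$ are independent standard Gaussian noise, we can take $\Sigma=\mathbb E_iW_i^\top W_i$. The term $\operatorname{tr}(V^\top\Sigma V)$ then measures how far the outputs of the peers are from those of the main network, and it involves no labels.

### 3.6 Comparison against Other Robust Methods

| Method | Error | What determines the retained examples |
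|---|---|---|
| PRL(L) (Liu et al., 2021) | $\epsilon Ck$ | loss-layer gradient norms |
| SEVER (Diakonikolas et al., 2019) | $\sigma\sqrt\epsilon$, for small $\epsilon$ | a sequence of singular vectors |
| Filter of Zhu et al. (2022) | $\sigma\sqrt\epsilon/(1-2\epsilon)$ | a sequence of eigenvectors |
| Chen et al. (2025) | $\sigma\sqrt{\epsilon/(1-2\epsilon)}$ | a sum-of-squares program |
| Algorithm 1 | $\min\{\epsilon Ck,\ \sigma\sqrt{\epsilon/(1-2\epsilon)}\}$ | two loss differences |

The table omits constants, and its $\epsilon Ck$ entries use the assumptions of Liu et al.

We do not improve the best running time. When the dataset and a weight for each example can be stored, the filter of Dong et al. (2019) runs in nearly linear time, which is faster than the bound in Theorem 4. Theorems 1 and 2 are lower bounds for the stated families of rules. They do not cover algorithms that reuse one peer many times and remember the earlier removals. Our constants are not optimized, and we report no experiments.

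## 4 Conclusion

Scoring and dropping examples can be optimally robust in every dimension. It suffices to compare the losses of three nearby networks and to optimize the two peers locally. The corresponding rules with fewer networks fail. Two questions remain. The first is whether gradient ascent on $F$ yields a good filter within polylogarithmically many steps. The second is whether the three networks converge when all are updated simultaneously at comparable rates.

## Appendix

### A.1 Proof of Theorem 1

Take $d=q$, outputs $W_i\theta$ with orthogonal $W_i$, the loss $\frac12\|W_i\theta-y_i\|^2$, and $\theta=0$. In both instances below, every observed loss-layer gradient is $\sqrt q\,e_1$. The rule therefore sees the same outputs, labels and gradient norms. Let $\bar a$ be the expectation of $\mathbb E_ia_i$ on this input.

In the first instance, $W_i=I$ and nothing is corrupted. The clean covariance is zero, and the expected error is at least $\sqrt q-\|\bar a\|$.

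The second instance is random. Draw a uniform set $B$ of $\epsilon n$ indices and independent uniform signs $\chi_i$. Let $j(i)$ take each value in $\{1,\dots,q\}$ equally often, and let $P_i$ be a permutation matrix with $P_i^\top e_1=e_{j(i)}$.

- For $i\notin B$, set $W_i=\chi_iP_i$ and leave the label untouched.
- For $i\in B$, set $W_i=I$ and let the clean loss-layer gradient be $\chi_i\sqrt q\,e_{j(i)}$.

Then $g_i^*=\chi_i\sqrt q\,e_{j(i)}$ for every $i$. The clean second moment is $I$, so Assumption 1 holds with $\sigma=1$. Over the random instance, $\mu$ has expectation zero and the output has expectation $\epsilon\bar a$. Some realization thus has expected error at least $\epsilon\|\bar a\|$.

Finally, $\max\{\sqrt q-\|\bar a\|,\epsilon\|\bar a\|\}\ge\epsilon\sqrt q/(1+\epsilon)$. ∎

### A.2 Proof of Theorem 2

With $\ell_i(\theta)=\frac12\|\theta-y_i\|^2$ and $\theta=0$, any gradients in $\mathbb R^2$ can be produced by choosing the labels. All masses below are rational, so they can be realized by a finite dataset. In this proof $v_1,v_2$ and $z_1,z_2$ denote coordinates.

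In each case $\mu=0$, and the adversary places a *hidden* mass $\epsilon/2$ at $(0,H)$. The observed data are symmetric under reflection of the first coordinate. Since $\varrho$ is even, $F_1$ is even in $v_2$. Hence $(v_1,0)$ is a local maximum if it is a local maximum along the first axis and $\partial_{22}F_1(v_1,0)<0$.

At such a point the median score is zero, so the hidden mass is kept. In each construction, the second coordinates of the other kept points sum to zero. The error is therefore at least $\epsilon H/2$. It remains to construct the local maximum.

*Case 1: $\varrho''(0)\le0$.* Put all clean points at the origin. Then $\nabla F_1(0)=0$ and $\nabla^2F_1(0)\preceq-2\Lambda I$, so $v=0$ works.

*Case 2: $\varrho'(s)>0>\varrho''(s)$ for some $s>0$.* Put all clean points at the origin. Let the adversary also place mass $\eta\le\epsilon/2$ equally on the four points $(\pm X,\pm Y)$. Then
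$$F_1(v_1,0)=\text{const}+2\eta(1-\eta)\varrho(Xv_1)+\tfrac12\eta^2\varrho(2Xv_1)-\Lambda v_1^2 .$$
For small rational $\eta$, we can choose $X>0$ so that
$$X^2\big[2\eta(1-\eta)\varrho'(s)+\eta^2\varrho'(2s)\big]=2\Lambda s .$$
This makes $v_1=s/X$ stationary along the axis. There
$$\partial_{11}F_1=X^2\big[2\eta(1-\eta)\varrho''(s)+2\eta^2\varrho''(2s)\big]-2\Lambda,$$
$$\partial_{22}F_1=Y^2\big[2\eta(1-\eta)\varrho''(s)+\eta^2(\varrho''(0)+\varrho''(2s))\big]+(\text{terms independent of }Y).$$
Both brackets are negative for small $\eta$. Now take $Y$ large.

*Case 3: neither of the above.* Then $\varrho'>0$ just to the right of zero, and $\varrho'$ is nondecreasing for as long as it is positive. So $\varrho'$ is positive and nondecreasing on $(0,\infty)$.

Put half of the clean points at each of $(\pm\sigma,0)$. The adversary takes equally from both halves. Besides the hidden mass, it places mass $\epsilon/4$ at each of $(\pm X,0)$, where $X\ge\sigma$.

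Since $\varrho(s)=o(s^2)$, the function $F_1(\cdot,0)$ has a global maximizer $v_1\ge0$. As $X\to\infty$ we have $\varrho(2Xv_1)\ge F_1(v_1,0)\ge F_1(1,0)\to\infty$, so $Xv_1\to\infty$. Stationarity gives
$$2\Lambda v_1=\mathbb E_{ij}\,z_1\varrho'(v_1z_1)\ge\tfrac12\epsilon^2X\varrho'(Xv_1),$$
so $v_1\to\infty$ as well. Every pair with $z_2\ne0$ has $|z_2|=H$ and a score gap of $\sigma v_1$ or $Xv_1$. Since $\varrho''\to0$, we get $\partial_{22}F_1(v_1,0)\to-2\Lambda$. Take $X$ large. ∎

### A.3 Proof of Lemma 1

Let $\kappa=L\tau\le\sigma^2$, with $\kappa=0$ if $\tau=0$. Fix a pair $(i,j)$ and write $z=z_{ij}$. Let
$$D(v)=\tfrac1\tau\big[(\ell_i-\ell_j)(\theta+\tau v)-(\ell_i-\ell_j)(\theta)\big],$$
or $D(v)=\langle z,v\rangle$ if $\tau=0$. Then $p:=s_i-s_j=(D(v_1),D(v_2))$. We have $D(0)=0$, $\nabla D(0)=z$ and $\|\nabla^2D\|\le2\kappa$. Taylor's theorem gives
$$|D(v)-\langle z,v\rangle|\le\kappa\|v\|^2,\quad |\langle\nabla D(v),v\rangle-D(v)|\le\kappa\|v\|^2,\quad \|\nabla D(v)-z\|\le2\kappa\|v\|. \tag{3}$$

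Let $\psi(r)=r^2/(1+r^2)$, which is $1$-Lipschitz and at most $\min\{1,r^2\}$. Since $|\nabla\rho|\le1$, equations (1) and (3) bound the contribution of the pair to $\langle\nabla F,V\rangle$:
$$\sum_{a=1}^2\partial_a\rho(p)\langle\nabla D(v_a),v_a\rangle\le2\psi(|p|)+\kappa\|V\|^2 .$$

For pairs in $S\times S$, use $\psi(|p|)\le|V^\top z|^2+\kappa\|V\|^2$, together with
$$\frac1{n^2}\sum_{i,j\in S}|V^\top z_{ij}|^2\le\mathbb E_{ij}|V^\top(g_i^*-g_j^*)|^2\le2\sigma^2\|V\|^2. \tag{4}$$
The other pairs have mass at most $2\epsilon$, and for them use $\psi\le1$. Since $\Lambda\ge7\sigma^2$,
$$\langle\nabla F,V\rangle\le4\epsilon+(4\sigma^2+3\kappa-2\Lambda)\|V\|^2\le4\epsilon-\Lambda\|V\|^2 .$$

If $V$ is settled, the left side is at least $-\sqrt{\epsilon\Lambda}\,\|V\|$. Then $r=\|V\|\sqrt{\Lambda/\epsilon}$ satisfies $r^2\le r+4$, so $r^2\le7$. ∎

### A.4 Proof of Lemma 2

Fix a unit vector $u$. Let $H_a$ be the second derivative of $F$ when $v_a$ moves along $u$. In the notation of A.3,
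$$H_a=\mathbb E_{ij}\Big[\partial_{aa}\rho(p)\langle\nabla D(v_a),u\rangle^2+\partial_a\rho(p)\,u^\top\nabla^2D(v_a)u\Big]-2\Lambda .$$

Write $\langle\nabla D(v_a),u\rangle=\xi+\eta_a$, where $\xi=\langle z,u\rangle$. By (3), $\eta_1^2+\eta_2^2\le4\kappa^2\|V\|^2$. The eigenvalues of $\nabla^2\rho(p)$ are $2/(1+|p|^2)$ and $2(1-|p|^2)/(1+|p|^2)^2$. Hence $|\partial_{aa}\rho|\le2\sqrt w\le2$, where $w=w(p)$. Using $\Delta\rho=4w$ and $4xy\le2x^2+2y^2$,
$$\sum_a\partial_{aa}\rho\,(\xi+\eta_a)^2\ge4w\xi^2-4\sqrt w\,|\xi|(|\eta_1|+|\eta_2|)-2(\eta_1^2+\eta_2^2)\ge2w\xi^2-6(\eta_1^2+\eta_2^2).$$
The two terms containing $\nabla^2D$ sum to at least $-4\kappa$. Therefore
$$H_1+H_2\ge2u^\top A(V)u-24\kappa^2\|V\|^2-4\kappa-4\Lambda .$$

The bound $\|V\|^2\le7\epsilon/\Lambda$ of Lemma 1 gives
$$\sigma^2\|V\|^2\le\tfrac7{64}\epsilon(1-2\epsilon)\le\tfrac7{512}. \tag{5}$$
So $24\kappa^2\|V\|^2+4\kappa\le5\sigma^2\le2\Lambda$. Since $V$ is settled, $H_1+H_2\le2\Lambda$. It follows that $u^\top A(V)u\le4\Lambda$. ∎

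### A.5 Proof of Lemma 3 and Theorem 3

*Clean scores are concentrated.* Taylor's theorem gives $|s_i-V^\top g_i|\le\kappa\|V\|^2/2$. By Assumption 1, the triangle inequality and (5),
$$\nu:=\frac1n\sum_{i\in S}|s_i-b|^2\le\sigma^2\|V\|^2\big(1+\tfrac12\sigma\|V\|\big)^2\le\tfrac87\sigma^2\|V\|^2\le\frac{\epsilon(1-2\epsilon)}8 .$$

*The median is close to $b$.* Let $c$ be a coordinatewise median. For each coordinate $a$, at least $n/2$ scores satisfy $|s_{i,a}-b_a|\ge|c_a-b_a|$. At least $(1/2-\epsilon)n$ of these belong to $S$. Thus $(1/2-\epsilon)|c-b|^2\le\nu$, which gives $|c-b|^2\le\epsilon/4\le1/4$.

*Few clean examples are dropped.* Now let $c$ be any point with $|c-b|\le1/2$. An index in $S\setminus K$ has $|s_i-b|>1/2$, so there are at most $4\nu n$ such indices. Put $\pi_1=|S\cap K|/n$. Then
$$1-\pi_1\le\epsilon+\tfrac12\epsilon(1-2\epsilon)\le\min\{\tfrac32\epsilon,\tfrac12\},\qquad \pi_1+\epsilon\ge\tfrac{15}{16}.$$
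In particular $|K|\ge n/2$.

Let $\mu_1$ be the mean gradient on $S\cap K$. We have $\pi_1(\mu_1-\mu)=\mathbb E_i(\mathbf 1_{i\in S\cap K}-\pi_1)(g_i^*-\mu)$. Cauchy–Schwarz in each direction gives
$$\|\mu_1-\mu\|\le\sigma\sqrt{(1-\pi_1)/\pi_1}\le\sigma\sqrt{3\epsilon}.$$

*The retained corrupted examples are harmless.* Put $\pi_2=|K\setminus S|/n\le\epsilon$. If $\pi_2=0$, then $\hat\mu=\mu_1$. Otherwise let $\mu_2$ be the mean gradient on $K\setminus S$.

Any two scores in $K$ are within distance $2$, so their weight $w$ is at least $1/25$. Keep in $A(V)$ only the pairs with one index in $S\cap K$ and the other in $K\setminus S$. Jensen's inequality in the direction of $\mu_2-\mu_1$ gives
$$\tfrac2{25}\pi_1\pi_2\|\mu_2-\mu_1\|^2\le4\Lambda .$$
Now $\hat\mu-\mu_1=\frac{\pi_2}{\pi_1+\pi_2}(\mu_2-\mu_1)$, and $x/(\pi_1+x)^2$ increases on $[0,\pi_1]$. Since $\pi_2\le\epsilon\le1/2\le\pi_1$,
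$$\|\hat\mu-\mu_1\|^2\le\frac{100\Lambda\pi_2}{(\pi_1+\pi_2)^2}\le\frac{100\Lambda\epsilon}{(\pi_1+\epsilon)^2}\le\Big(\frac{32}3\Big)^2\Lambda\epsilon .$$
The first bound of Theorem 3 follows, because $256/3+\sqrt3<90$.

For the second bound, the empirical distributions of $(g_i)_{i\in K}$ and $(g_i^*)_{i\le n}$ share mass at least $\pi_1$. Their means therefore differ by at most $2G(1-\pi_1)\le3\epsilon G$.

This proves Lemma 3. By Lemmas 1 and 2, every settled point satisfies its hypotheses, which proves Theorem 3. ∎

### A.6 Proof of Corollaries 1 and 2

Corollary 1 follows from Theorem 3 by the triangle inequality.

For Corollary 2 we use two published facts. Let $f$ be real analytic, with an $L_f$-Lipschitz gradient and bounded sublevel sets. Gradient descent with a constant step smaller than $1/L_f$ converges to a single critical point (Absil et al., 2005). For almost every start, the Hessian at the limit has no negative eigenvalue (Lee et al., 2019).

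For $\tau=0$, the function $f=-F$ is analytic and has bounded sublevel sets. Also $\|\nabla^2F\|\le2\|\mathbb E_{ij}z_{ij}z_{ij}^\top\|+2\Lambda\le4G^2+2\Lambda$. Hence for almost every start the limit has $\nabla F=0$ and $\nabla^2F\preceq0$. ∎

### A.7 Proof of Theorem 4

We use the matrix Bernstein inequality (Tropp, 2015). Let $X_1,\dots,X_B$ be i.i.d. centered matrices with at most $d$ rows and columns. Suppose their operator norms are at most $U$, and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le\varsigma^2$. With probability at least $1-\delta'$, their average has operator norm
$$\mathcal O\Big(\varsigma\sqrt{\log(2d/\delta')/B}+U\log(2d/\delta')/B\Big).$$

*The subroutine.* Let $c_0$ be a large absolute constant. Put $m=\lceil c_0\log(2d/\delta')\rceil$ and $B=\lceil c_0R^2m^2\log(2dm/\delta')\rceil$. Draw $u_0$ uniformly from the unit sphere.

For $t=1,\dots,m$, let $\hat A_t$ be the average of $w(V^\top z)zz^\top$ over $B$ fresh pairs. Let $u_t$ be the normalization of $\hat A_tu_{t-1}$, or $u_{t-1}$ if that vector is zero. Probe returns $\hat\lambda=\max_t\|\hat A_tu_{t-1}\|$ and a vector $u=u_{t-1}$ attaining the maximum. Each product is accumulated one pair at a time, so only a constant number of vectors is stored.

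Write $A=A(V)$ and $\lambda=\|A\|$. We claim that with probability at least $1-\delta'$,
$$\hat\lambda<3\Lambda\ \Rightarrow\ \lambda\le4\Lambda,\qquad\quad \hat\lambda\ge3\Lambda\ \Rightarrow\ u^\top Au\ge1.7\Lambda. \tag{6}$$
Apply Bernstein's inequality with $U=4G^2$ and $\varsigma^2=4G^2\lambda$. With probability at least $1-\delta'/2$, all $t$ satisfy $\|\hat A_t-A\|\le\max\{\lambda,\Lambda\}/(10m)$. If $\lambda<\Lambda$, then $\hat\lambda\le1.1\Lambda$ and (6) holds.

Otherwise $\hat\lambda\le1.1\lambda$. The product $P=\hat A_m\cdots\hat A_1$ satisfies $\|P-A^m\|\le(e^{0.1}-1)\lambda^m$, so $\|P\|\ge0.89\lambda^m$. The vector $u_0$ is independent of $P$. With probability at least $1-\delta'/2$, its overlap with a top right singular vector of $P$ is at least $\delta'/(2\sqrt d)$. Then
$$\hat\lambda^m\ge\|Pu_0\|\ge0.89\lambda^m\delta'/(2\sqrt d),$$
so $\hat\lambda\ge0.9\lambda$. This gives the first implication. It also gives $\|Au\|\ge0.8\lambda$, and hence $u^\top Au\ge\|Au\|^2/\lambda\ge0.64\lambda\ge0.58\hat\lambda$. This gives the second.

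*Each move increases $F$ in expectation.* Suppose $u^\top Au\ge1.7\Lambda$. A move changes the score gap of a pair from $p$ to $p+te$, where $t=h\langle z,u\rangle$ and $|t|\le0.1$. Since $w=\exp(-2\rho)$ and $\rho$ is $1$-Lipschitz, we have $w\ge0.81\,w(p)$ on the disc of radius $|t|$ about $p$. By the divergence theorem and (1),
$$\mathbb E_e\,\rho(p+te)-\rho(p)=\int_0^{|t|}\frac1{2\pi r}\int_{|p'-p|\le r}4w(p')\,dp'\,dr\ge0.81\,t^2w(p).$$
The penalty grows by $\Lambda h^2$ in expectation. So the expected gain in $F$ is at least $(0.81\cdot1.7-1)h^2\Lambda\ge h^2\Lambda/3$. By Lemma 1, $F$ is nonincreasing along rays outside the ball $\|V\|^2\le4\epsilon/\Lambda$. The rescaling therefore does not decrease $F$.

*The number of moves.* On this ball, bound $\rho(p)$ by $|p|^2$ for pairs in $S\times S$ and use (4). For the other pairs use $|p|^2\le4G^2\|V\|^2\le R^2$. This gives $F\le M:=2\epsilon\log(1+R^2)$, while $F(0)=0$.

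Call a run from step 1 an *attempt*. Let $J$ count its moves until it ends or a call to Probe first violates (6). Whether a call violates (6) is determined before $e$ is drawn. Summing the conditional gains gives $\mathbb E[J]\,h^2\Lambda/3\le M$. Since $N\ge6M/(h^2\Lambda)$, we have $\Pr(J=N)\le1/2$.

Allow $T=\lceil\log_2(4/\delta)\rceil$ attempts and take $\delta'=\delta/(4NT)$. With probability at least $1-\delta/2$, no call violates (6) and some attempt reaches step 5. The final $V$ then satisfies the hypotheses of Lemma 3. The number of examples used so far is at most $2TNmB=\tilde{\mathcal O}(\epsilon R^4+R^2)$.

*The final estimate.* By Lemma 3, $\nu\le1/64$. For each coordinate $a$, a random score has $|s_{i,a}-b_a|>1/\sqrt8$ with probability at most $\epsilon+8\nu\le3/8$. By Hoeffding's inequality, the sampled median satisfies $|c-b|\le1/2$ with probability at least $1-\delta/4$. Lemma 3 then gives $|K|\ge n/2$ and $\|\hat\mu-\mu\|\le128\sigma\sqrt\epsilon$.

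Restricting $A(V)$ to $K\times K$ shows that the covariance of the gradients in $K$ is at most $200\Lambda I$. Its trace is thus $\mathcal O(\sigma^2\min\{R^2,d\})$. By Bernstein's inequality, $\tilde{\mathcal O}(\min\{R^2,d\}/\epsilon+R/\sqrt\epsilon)$ further examples estimate $\hat\mu$ within $\sigma\sqrt\epsilon$ with probability at least $1-\delta/4$. Since $R/\sqrt\epsilon\le R^2+1/\epsilon$, the stated count follows. ∎

### A.8 Proof of Corollary 3

Let $\zeta=130\sigma\sqrt\epsilon$, and let $\hat g$ be the output of Algorithm 2 at the current $\theta$. Stop if $\|\hat g\|\le3\zeta$. Otherwise move to $\theta-\hat g/L$. Smoothness gives
$$\phi(\theta-\hat g/L)\le\phi(\theta)-\frac{\|\nabla\phi(\theta)\|^2-\|\hat g-\nabla\phi(\theta)\|^2}{2L}.$$
As long as the estimates have error at most $\zeta$, each step has $\|\nabla\phi\|\ge2\zeta$ and decreases $\phi$ by at least $3\zeta^2/(2L)$. There are then at most $1+2LD_0/(3\zeta^2)$ calls, and at termination $\|\nabla\phi\|\le4\zeta$. A union bound over these calls completes the proof. ∎

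### A.9 Proof of Theorem 5

The function $\rho_0$ is $C^2$ and satisfies
$$\langle p,\nabla\rho_0(p)\rangle=2\Omega(|p|^2),\qquad \Delta\rho_0(p)=4\omega(|p|^2),\qquad \Omega(t)\le\min\{t,9/2\}.$$
Put $Q=2\Sigma+83\gamma I$. Split the pairs as in A.3. The condition $\langle\nabla F_0,V\rangle=0$ and Assumption 3(a) give
$$\operatorname{tr}(V^\top QV)=\mathbb E_{ij}\,\Omega(|V^\top z_{ij}|^2)\le2\operatorname{tr}\big(V^\top(\Sigma+\gamma I)V\big)+9\epsilon .$$
Hence $\gamma\|V\|^2\le\epsilon/9$. Adding the second derivatives for the two peers, as in A.4, gives
$$\mathbb E_{ij}\,\omega(|V^\top z_{ij}|^2)\,z_{ij}z_{ij}^\top\preceq Q. \tag{7}$$

At most an $\epsilon$-fraction of indices have $|V^\top(g_i^*-\mu)|>1/3$. Otherwise, weights of mean $\epsilon$ supported on these indices would give $\epsilon/9<\gamma\|V\|^2$ by Assumption 3(b). So a fraction at least $1-2\epsilon\ge3/5$ of the indices lie in $S$ and have scores within $1/3$ of $V^\top\mu$. The median is then within $\sqrt2/3$ of $V^\top\mu$, and all these indices belong to $K$.

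Define $\pi_1,\pi_2,\mu_1,\mu_2$ as in A.5, so that $\pi_1\ge1-2\epsilon$. Apply Assumption 3(b) and Cauchy–Schwarz to the complement of $S\cap K$. This gives $\pi_1\|\mu_1-\mu\|\le\sqrt{2\epsilon\gamma}$. For every unit vector $u$,
$$\begin{aligned}\frac1{n^2}\sum_{i,j\in S\cap K}\langle z_{ij},u\rangle^2&=\frac{2\pi_1}n\sum_{i\in S\cap K}\langle g_i^*-\mu,u\rangle^2-2\pi_1^2\langle\mu_1-\mu,u\rangle^2\\&\ge2\pi_1(u^\top\Sigma u-2\gamma)-4\epsilon\gamma\ \ge\ 2u^\top\Sigma u-9\gamma,\end{aligned}$$
where the last step uses $\epsilon\sigma^2\le\gamma$.

All pairs in $K\times K$ have $\omega=1$. If $\pi_2>0$, subtract the last display from (7) and apply Jensen's inequality to the mixed pairs. This yields $2\pi_1\pi_2\|\mu_2-\mu_1\|^2\le92\gamma$. In all cases, therefore, $\|\hat\mu-\mu_1\|^2\le46\epsilon\gamma/\pi_1^3$. Since $\pi_1\ge3/5$,
$$\|\hat\mu-\mu\|\le\Big(\sqrt{46\,(5/3)^3}+\tfrac53\sqrt2\Big)\sqrt{\epsilon\gamma}\le17\sqrt{\epsilon\gamma}.\qquad∎$$
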